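\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\diam}{diam}

\title{Prescribed-Time Tracking of Uncertain Euler--Lagrange Systems from Every Strictly Viable State under State and Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

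\begin{document}
\maketitle

\begin{abstract}
An uncertain Euler--Lagrange system can meet state, input, and temporal constraints only from certain initial states. Kashyap, Jagtap and Keshavan proposed a sufficient condition on these states. We determine the largest set from which the constraints can be met with a positive margin, and give a controller that attains it. The system is fully actuated, its state is measured exactly and continuously, the input set is a box, and the state set is any compact set. Maximality is relative to a known compact prior, within which the inertia varies uniformly continuously at an unknown rate and the disturbance is measurable. A state is called \emph{strictly viable} if a controller that is told the current inertia and disturbance can meet the constraints from it, with a uniform margin over the prior. We characterize these states by a backward recursion. We then show that an adaptive barrier policy, which neither measures nor estimates those quantities, meets the constraints from every such state, for all time, with a bounded gain and a torque that is Lipschitz in time. A variant that uses no prior follows any planned curve for which the required torque is admissible in a surrounding tube. An example shows that the admissible initial speed can exceed that of every exactly followable planned curve by an arbitrarily large factor.
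\end{abstract}

\section{Introduction}

A manipulator must often reach its reference by a deadline while keeping its positions, velocities and torques within limits. Its Euler--Lagrange (EL) model is usually known only through bounds. These state, input, and temporal (SIT) constraints cannot be met from every initial state, so the strength of a tracking theorem depends on the set of initial states that it covers.

Kashyap, Jagtap and Keshavan \cite{KJK} posed this problem and proposed a continuous adaptive barrier controller. Their main theorem \cite[Theorem~2]{KJK} asserts convergence to a prescribed bound in a prescribed time from a set $\mathcal S(T;u^*)$. That set is obtained by bounding the torque along one polynomial trajectory. We replace it by a set that cannot be enlarged without further information about the plant, except by states at which no margin is left.

\begin{table}[ht]
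\centering\small
\caption{Guarantees stated in related studies.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Method & State limits & Input limits & Deadline & Plant data in the control law & Initial set\\
\midrule
\cite{Cortez} & boxes & yes & no & model & sufficient\\
\cite{Garg} & no & yes & yes & model & sufficient\\
\cite{KJK} & boxes & yes & yes & none & sufficient\\
\cite{Das} & funnels & yes & by funnel & none & sufficient\\
\cite{KK} & no & yes & yes & inertia bounds & sufficient\\
Theorem~\ref{thm:main} & any compact set & yes & yes & prior & all strictly viable states\\
Theorem~\ref{thm:free} & any compact set & yes & yes & none & sufficient\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Background}

A deadline can be enforced by a diverging gain \cite{Song}, or by following a time-base generator (TBG), that is, a curve that joins the reference at the deadline \cite{Becerra}. Funnel control \cite{IRS} keeps the error within prescribed bounds without a model. Under saturation it requires either a feasibility inequality \cite{Hopfe} or a relaxation of the bounds \cite{Berger}. For EL systems, work subsequent to \cite{KJK} includes the bounded-input funnel design of Das and Jagtap \cite{Das} and the super-twisting design of Kashyap and Keshavan \cite{KK}. Both give sufficient conditions for feasibility; see Table~\ref{tab}.

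Other methods enforce a barrier function without a model. Lanza et al.\ \cite{Lanza} treat funnel-shaped barriers with unconstrained inputs, and extend the approach to higher-order systems in \cite{Lanza2}. Capone et al.\ \cite{Capone} enforce a given barrier by Gaussian-process exploration. Ornik et al.\ \cite{Ornik} learn locally good inputs by probing. These methods start from a barrier or an objective and do not determine the largest feasible set.

Largest sets belong to the theory of differential games \cite{KS,CQS}. The closest antecedent of our main theorem is due to Kryazhimskii \cite{Kry} and Serkov \cite{Serkov}. They show that, for disturbances in an unknown $L^2$-compact set, strategies with full memory achieve the same guaranteed result as strategies that observe the disturbance. Their result concerns a finite horizon and piecewise constant inputs, in the limit of vanishing step size. A controller for SIT constraints must be fixed in advance and must respect the constraints exactly and for all time. Example~\ref{ex:hold} shows that no fixed step size can do this in our setting.

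\subsection{Contributions}

The first two results concern fully actuated systems with a compact prior (Assumptions~\ref{as:prior} and~\ref{as:plant}). All controllers use exact, continuous state measurements.
\begin{enumerate}
\item Theorem~\ref{thm:feas} gives a necessary and sufficient condition for the SIT constraints to be achievable with a uniform positive margin over the prior. The state set may be nonconvex and the reference may vary with time.
\item Theorem~\ref{thm:main}, the main result, gives a policy with bounded gain and Lipschitz torque that succeeds whenever this condition holds. Thus observing the current inertia and disturbance, or allowing discontinuous torque, gains no strictly viable state. No barrier function, and no known bound on the rate of change of the inertia, is assumed.
\item Theorem~\ref{thm:free} gives a variant that uses no plant data. Its hypothesis concerns the actual torque needed near a planned curve. Both policies cover the set of \cite{KJK}, subject to two amendments of that set explained in Section~\ref{sec:compare}.
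\end{enumerate}

Several ingredients are borrowed. The recursion is a version of the discriminating-kernel algorithm \cite{CQS}, and Lemma~\ref{lem:step} adapts Krasovskii's extremal aiming \cite{KS}. Searching through inputs as a gain grows goes back to Nussbaum \cite{Nussbaum} and M{\aa}rtensson \cite{Martensson}, and is combined with a barrier gain in \cite{BIR}. Our periodic law resembles nonlinear PI control \cite{OAB} and bounded extremum seeking \cite{SK}. The new step is to reduce the whole constrained problem to keeping one measured scalar signal below one. A periodic search can do so using the full control authority.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:feas} treats feasibility. Section~\ref{sec:design} presents the policy and its analysis. Section~\ref{sec:results} gives examples and comparisons, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

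\subsection{Preliminaries}

\emph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\B_\delta(y)$ for the closed ball of radius $\delta$ about $y$. For a set $A$, let
\[
A\ominus\delta=\{y:\B_\delta(y)\subset A\}.
\]
This set is closed if $A$ is closed, and is a box or empty if $A$ is a box. Solutions are understood in the sense of Carath\'eodory, and the initial time is $0$.

The state is $x=(q,v)\in\R^{2n}$, where $v=\dot q$. We are given a compact set $\X\subset\R^{2n}$, a box $\U=\prod_i[u_i^-,u_i^+]$, a reference $x_r(t)$, a deadline $T>0$ and a bound $\epsilon>0$. Put
\[
\X(t)=\X\quad(t<T),\qquad \X(t)=\X\cap\B_\epsilon(x_r(t))\quad(t\ge T).
\]

\begin{definition}
A trajectory \emph{meets the SIT constraints with margin $\delta\ge0$} if $x(t)\in\X(t)\ominus\delta$ for all $t\geq0$ and $u(t)\in\U\ominus\delta$ for almost all $t\ge0$.
\end{definition}

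For $\delta=0$, this is the prescribed-time prescribed-bound convergence under state and input constraints of \cite{KJK}. Our theorems use only that the sets $\X(t)$ are closed subsets of $\X$. They therefore also cover moving obstacles and intermediate deadlines.

\subsection{Problem Statement}

Consider the EL system
\begin{equation}\label{eq:EL}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,
\end{equation}
where $M,C,G,F$ are continuous, $M$ is invertible, and $d$ is bounded and measurable. What the designer knows about the plant is described as follows.

\begin{assumption}[Prior]\label{as:prior}
The designer knows nonempty compact subsets $P$ and $W$ of Euclidean spaces, with $P$ convex, an invertible matrix $\sM(q,p)$, and a vector $\sh(x,p,w)$. Both maps are continuous, and are locally Lipschitz in the state uniformly in $(p,w)\in P\times W$.
\end{assumption}

Define
\[
a(x,p,w,u)=\sM(q,p)^{-1}\bigl(u-\sh(x,p,w)\bigr),\qquad f(x,p,w,u)=\bigl(v,\,a(x,p,w,u)\bigr).
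\]
By compactness there is $L\ge1$ such that, for $x,y\in\X$ and $(p,w,u)\in P\times W\times\U$,
\begin{equation}\label{eq:L}
\norm{\sM(q,p)}\le L,\qquad \norm{f(x,p,w,u)}\le L,\qquad
\norm{f(x,p,w,u)-f(y,p,w,u)}\le L\norm{x-y}.
\end{equation}

\begin{assumption}[Consistent plant]\label{as:plant}
On $\X$, the plant has the form $\dot x=f(x,p(t,x),w(t,x),u)$ for unknown maps $p$ and $w$ with values in $P$ and $W$. The map $p$ is uniformly continuous on $[0,\infty)\times\X$, with unknown modulus. The force $\sh(x,p(t,x),w(t,x))$ is measurable in $t$ and continuous in $x$.
\end{assumption}

The feasibility analysis of \cite{KJK} uses the bounds $0<\ul MI\le M\le\ol MI$, $\norm C\le\ol C\norm v$, $\norm G\le\ol G$, $\norm F\le\ol F\norm v$ and $\norm d\le\ol d$. They define the \emph{norm-bound prior}
\begin{equation}\label{eq:prior}
\begin{gathered}
P=\{p=p^\top:\ul MI\le p\le\ol MI\},\qquad W=\B_1(0),\qquad \sM=p,\qquad \sh=\rho(\norm v)\,w,\\
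\rho(s)=\ol Cs^2+\ol Fs+\ol G+\ol d.
\end{gathered}
\end{equation}
Every system \eqref{eq:EL} that satisfies these bounds is consistent with this prior, with $p(t,x)=M(q)$. Finer priors are also allowed, down to an exactly known model with $d(t)\in W$.

We compare our policy with controllers that have more information. A \emph{scenario} is a pair consisting of a Lipschitz signal $p:[0,\infty)\to P$, with any Lipschitz constant, and a measurable signal $w:[0,\infty)\to W$. Each scenario defines a consistent plant. An \emph{informed strategy} assigns a measurable input to each scenario, so that scenarios which agree on $[0,t]$ receive inputs which agree almost everywhere on $[0,t]$. It may thus use the past and present values of $p$ and $w$. For a given initial state, every deterministic causal controller with a well-posed closed loop induces an informed strategy.

\begin{definition}\label{def:V}
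Let $\V_\delta$ be the set of initial states from which some informed strategy meets the SIT constraints with margin $\delta$ in every scenario. The elements of $\V=\bigcup_{\delta>0}\V_\delta$ are called \emph{strictly viable}.
\end{definition}

From a state outside $\V$, no deterministic causal controller can keep a uniform positive margin over the consistent plants.

\begin{problem}
Characterize $\V$. For each $x_0\in\V$, find a policy with continuous torque that measures only $x$ and meets the SIT constraints from $x_0$ for every consistent plant.
\end{problem}

\subsection{Transformed Tracking Errors}

For an error $\xi=(\xi_q,\xi_v)$, define the filtered error $\chi(\xi)=\xi_q+\xi_v$, together with the inner product and norm
\[
\langle\xi,\zeta\rangle_N=\xi_q^\top\zeta_q+\chi(\xi)^\top\chi(\zeta),\qquad N(\xi)=\langle\xi,\xi\rangle_N^{1/2}.
\]
The quadratic form $N^2$ has eigenvalues $(3\pm\sqrt5)/2$, so
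\begin{equation}\label{eq:equiv}
\tfrac12\norm\xi\le N(\xi)\le2\norm\xi,\qquad \norm{\chi(\xi)}\le N(\xi).
\end{equation}
Write $\chi=\chi(\xi)$. Since $(\xi_q+\chi)^\top\xi_v=\norm\chi^2-\norm{\xi_q}^2$, every $\alpha\in\R^n$ satisfies
\begin{equation}\label{eq:id}
\langle\xi,(\xi_v,\alpha)\rangle_N=-N(\xi)^2+\chi^\top(\alpha+2\chi).
\end{equation}
In particular, the relative acceleration $\alpha=-2\chi$ contracts the error.

\section{Feasibility Analysis}\label{sec:feas}

This section describes $\V$ without reference to strategies. Fix $\delta\in(0,1]$ and put
\begin{equation}\label{eq:const}
r=\frac{\delta}{8L^2},\qquad \Delta=\frac{r^2}{40L^2},\qquad t_j=j\Delta,\qquad
\X_j=\bigcap_{t\in[t_j,t_{j+1}]}\Bigl(\X(t)\ominus\frac\delta2\Bigr).
\end{equation}
For $S\subset\X$, let $\Pre(S)$ be the set of $y\in\X$ with the following property: for every $(p,w)\in P\times W$, there are $u\in\U\ominus\delta$ and $y'\in S$ such that
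\begin{equation}\label{eq:pre}
\norm{y'-y-\Delta f(y,p,w,u)}\le3L^2\Delta^2.
\end{equation}
The input here is allowed to depend on $(p,w)$.

A \emph{$\delta$-certificate} is a sequence of compact sets $(R_j)_{j\ge0}$ such that
\begin{equation}\label{eq:cert}
R_j\subset\X_j\cap\Pre(R_{j+1})\qquad(j\ge0).
\end{equation}
Consider the recursion
\begin{equation}\label{eq:rec}
R_j^0=\X_j,\qquad R_j^{m+1}=\X_j\cap\Pre(R_{j+1}^m),\qquad R_j^*(\delta)=\bigcap_{m\ge0}R_j^m .
\end{equation}

\begin{theorem}\label{thm:feas}
Under Assumption~\ref{as:prior}, for every $\delta\in(0,1]$ the sequence $(R_j^*(\delta))_j$ is the largest $\delta$-certificate, and
\[
\V_\delta\subset R_0^*(\delta)\subset\V_{\delta/8}.
\]
In particular, $\V=\bigcup_{0<\delta\le1}R_0^*(\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:feas}.

\begin{remark}
The condition $x_0\in\bigcup_\delta R_0^*(\delta)$ is necessary as well as sufficient. Varying $T$, $\U$ or $W$ in it therefore gives the exact thresholds of deadline, control authority and disturbance size for strict viability. Theorem~1 of \cite{KJK} proposes one-sided estimates for the last two.
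\end{remark}

\section{Adaptive Barrier Function Control Design}\label{sec:design}

A certificate ensures that a suitable input exists for each $(p,w)$. This section shows how to apply suitable inputs without knowing $(p,w)$.

\subsection{Adaptive Controller Design}

Fix a $\delta$-certificate with $x_0\in R_0$. By \eqref{eq:cert}, every $R_j$ is nonempty, and so is the box $\U'=\U\ominus(\delta/2)$.

At time $t_j$, write $x_j=(q_j,v_j)=x(t_j)$. Let $y_j$ be a point of $R_j$ nearest to $x_j$ in the norm $N$, with ties broken lexicographically. Put
\begin{equation}\label{eq:H}
D_j=N(x_j-y_j),\qquad \chi_j=\chi(x_j-y_j),\qquad
H_j=\max_{(p,w)\in P\times W}\ \min_{u\in\U'}\ \chi_j^\top a(x_j,p,w,u).
\end{equation}
Define the \emph{barrier signal} $b$ by $b(0)=0$ and, for $t\in[t_j,t_{j+1}]$ and $b_j=b(t_j)$,
\begin{equation}\label{eq:b}
b(t)=b_j+(t-t_j)(1-2b_j)+\frac2{r^2}\Bigl[\chi_j^\top\bigl(v(t)-v_j\bigr)-(t-t_j)H_j\Bigr].
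\end{equation}
The bracket compares the measured change of velocity with what an informed strategy could guarantee. The signal $b$ is continuous, even though $y_j$ and $\chi_j$ may jump.

Choose any $\lambda>0$ and any Lipschitz nominal feedback $u_0(t,x)\in\U'$; a constant will do. Let $\gamma:\R\to\U'$ be a Lipschitz curve of period one that visits every vertex of $\U'$. With $\phi(b)=\min\{1,\max\{0,4b-2\}\}$, the policy is
\begin{equation}\label{eq:law}
k=\frac1{1-b},\qquad \dot z=\lambda k,\quad z(0)=0,\qquad
u=\bigl(1-\phi(b)\bigr)u_0(t,x)+\phi(b)\,\gamma(k+z).
\end{equation}
It is defined for $b<1$ and takes values in $\U'$. It equals $u_0$ for $b\le1/2$, and equals $\gamma(k+z)$ for $b\ge3/4$.

If $b$ approached one, the phase $k+z$ would run through infinitely many periods. At large gain, however, the phase cannot pass the vertex that is currently best for the plant, because $b$ decreases there. The integrator $z$ keeps the gain bounded when the best vertex changes repeatedly.

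\subsection{Stability Analysis}

The analysis rests on two lemmas, proved in Appendices~\ref{app:step} and~\ref{app:gain}. The first relates $b$ to the distance from the certificate.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:prior} hold. Let $x=(q,v):[t_j,t_{j+1}]\to\X$ be $L$-Lipschitz with $\dot q=v$. If $D_j\le r$, then
\[
D_{j+1}^2\le(1-2\Delta)D_j^2+2\bigl[\chi_j^\top(v_{j+1}-v_j)-\Delta H_j\bigr]+r^2\Delta .
\]
\end{lemma}

The second lemma bounds the gain, and holds for any box $\U'$. Write
\[
\ell(g,u)=\max_{u'\in\U'}g^\top(u-u').
\]

\begin{lemma}\label{lem:gain}
Let $b:[0,\omega)\to(-\infty,1)$ be locally absolutely continuous with $b(0)\le3/4$, and let $k,z,u$ be given by \eqref{eq:law}. Suppose there are $\mu,\tau>0$ and a bounded function $g:[0,\omega)\to\R^n$ such that
\begin{enumerate}
\item[(a)] $\dot b(t)\le\ell(g(t),u(t))-\mu$ for almost every $t$ with $b(t)\ge3/4$;
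\item[(b)] $\norm{g(t)-g(i\tau)}\diam\U'\le\mu/4$ for every integer $i\ge0$ and every $t\in[i\tau,(i+1)\tau)\cap[0,\omega)$.
\end{enumerate}
Then $k(t)\le2+\max\{4,\ 2\lambda/\mu,\ 1/(\lambda\tau)\}$ on $[0,\omega)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:prior} hold, let $(R_j)$ be a $\delta$-certificate with $\delta\in(0,1]$, and let $x_0\in R_0$. For every plant satisfying Assumption~\ref{as:plant}, the closed loop with \eqref{eq:H}--\eqref{eq:law} has a solution, and every maximal solution has the following properties.
\begin{enumerate}
\item[(i)] It exists on $[0,\infty)$ and meets the SIT constraints with margin $\delta/8$.
\item[(ii)] The gain $k$ is bounded and the torque $u$ is Lipschitz on $[0,\infty)$. Both bounds depend on the plant only through the modulus of continuity of $p$.
\end{enumerate}
In particular, these conclusions hold from every $x_0\in\V$, with the certificate $(R_j^*(\delta))_j$ for any sufficiently small $\delta$.
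\end{theorem}

\begin{proof}
On each interval $[t_j,t_{j+1}]$, the closed loop is a Carath\'eodory equation for $(x,z)$ on the domain $\{x\in\operatorname{int}\X,\ b<1\}$. The initial point lies in this domain, so a solution exists. Let $[0,\omega)$ be the interval of a maximal solution in the domain. By \eqref{eq:L}, $x$ is $L$-Lipschitz there.

\emph{Step 1: the state constraints.} We claim that
\begin{equation}\label{eq:Db}
D_j^2\le r^2b_j<r^2\qquad\text{whenever }t_j<\omega.
\end{equation}
This holds for $j=0$, since $D_0=b_0=0$. If it holds for $j$ and $t_{j+1}<\omega$, then Lemma~\ref{lem:step} and \eqref{eq:b} give $D_{j+1}^2\le r^2b_{j+1}$, because $1-2\Delta\ge0$. This proves \eqref{eq:Db}.

For $t\in[t_j,t_{j+1}]\cap[0,\omega)$, it follows from \eqref{eq:equiv} and \eqref{eq:const} that
\[
\norm{x(t)-y_j}\le L\Delta+2r\le3\delta/8 .
\]
Since $y_j\in\X_j$, we obtain
\begin{equation}\label{eq:safe}
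x(t)\in\X(t)\ominus(\delta/8)\qquad(0\le t<\omega).
\end{equation}

\emph{Step 2: the derivative of $b$.} Write $p=p(t,x(t))$ and $w=w(t,x(t))$. For almost every $t\in[t_j,t_{j+1})\cap[0,\omega)$,
\begin{equation}\label{eq:bdot}
\dot b=1-2b_j+\frac2{r^2}\bigl[\chi_j^\top a(x,p,w,u)-H_j\bigr].
\end{equation}
By \eqref{eq:Db}, we have $0\le b_j<1$ and $\norm{\chi_j}\le r$. Hence
\begin{equation}\label{eq:blip}
|\dot b|\le1+\frac{4L}r\le\frac{5L}r,\qquad |b(t)-b_j|\le\frac{5L\Delta}r=\frac r{8L}\le\frac1{64}.
\end{equation}
On this interval, define $g(t)=2r^{-2}\,\sM(q(t),p)^{-\top}\chi_j$. Since $a$ is affine in the input and $\norm{x(t)-x_j}\le L\Delta$,
\[
\frac2{r^2}\chi_j^\top a(x,p,w,u)
=\ell(g,u)+\frac2{r^2}\min_{u'\in\U'}\chi_j^\top a(x,p,w,u')
\le\ell(g,u)+\frac2{r^2}\bigl(H_j+rL^2\Delta\bigr).
\]
Here $2L^2\Delta/r=r/20\le1/160$. When $b(t)\ge3/4$, \eqref{eq:bdot} and \eqref{eq:blip} therefore give
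\[
\dot b\le\ell(g,u)-\frac12+\frac1{32}+\frac1{160}\le\ell(g,u)-\frac14 .
\]
This is condition (a) of Lemma~\ref{lem:gain} with $\mu=1/4$.

\emph{Step 3: the gain.} The map $(t,x)\mapsto\sM(q,p(t,x))^{-1}$ is bounded and uniformly continuous on $[0,\infty)\times\X$. Moreover, $x$ is $L$-Lipschitz, and $\chi_j$ is fixed on $[t_j,t_{j+1})$ with norm at most $r$. Thus $g$ is bounded, and condition (b) holds with $\tau=\Delta/m$ for a large integer $m$. The choice of $m$ depends on the plant only through the modulus of $p$. Lemma~\ref{lem:gain} gives a constant $\ol k$ such that $k\le\ol k$, and hence $b\le1-1/\ol k$, on $[0,\omega)$.

\emph{Step 4: continuation.} The signals $x$, $b$ and $z$ are now Lipschitz. If $\omega$ were finite, they would have limits at $\omega$. By \eqref{eq:safe} and Step~3, these limits would lie in the domain. The solution could then be continued, after the update \eqref{eq:H} if $\omega$ is one of the $t_j$. This contradicts maximality, so $\omega=\infty$.

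Property (i) follows from \eqref{eq:safe} and $u\in\U'$. Since $\dot k=k^2\dot b$ is bounded, and $\phi$, $\gamma$ and $u_0$ are bounded and Lipschitz, $u$ is Lipschitz. This proves (ii). The last assertion follows from the inclusion $\V_\delta\subset R_0^*(\delta)$, whose proof does not use the present theorem.
\end{proof}

\begin{remark}
Suppose that an informed strategy meets the constraints from $x_0$ in every scenario, but with no margin. Enlarge each $\X(t)$ and each input interval by any $\delta>0$. Then $x_0\in\V_\delta$ for the enlarged problem, so Theorem~\ref{thm:main} meets the enlarged constraints.
\end{remark}

The prior enters the policy only through the barrier signal and the box $\U'$. If a planned curve is available, no prior is needed.

\begin{theorem}\label{thm:free}
Let $x_d=(q_d,\dot q_d)$ be Lipschitz, with $x_d(0)=x_0$ and $x_d(t)\in\X(t)\ominus2\varpi$ for all $t\ge0$, where $\varpi>0$. Apply \eqref{eq:law} to system \eqref{eq:EL} with
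\[
\U'=\U,\qquad b=N(x-x_d(t))^2/\varpi^2 .
\]
Suppose that, for almost every $t$ and all $x$ with $N(x-x_d(t))<\varpi$,
\begin{equation}\label{eq:tube}
u^\circ(t,x):=M(q)\bigl(\ddot q_d-2\chi(x-x_d)\bigr)+C(q,v)v+G(q)+F(v)+d(t)\in\U .
\end{equation}
Then a solution exists, and every maximal solution is global and meets the SIT constraints, with bounded gain and Lipschitz torque.
\end{theorem}

\begin{proof}
Take a maximal Carath\'eodory solution in the domain $\{b<1\}$; note that $b(0)=0$. In this domain, \eqref{eq:equiv} gives $\norm{x-x_d}<2\varpi$, so $x(t)\in\X(t)$. As $\X$ is compact, $x$ is Lipschitz. Put $g=2\varpi^{-2}M(q)^{-\top}\chi(x-x_d)$. By \eqref{eq:id} and \eqref{eq:tube},
\[
\dot b=-2b+g^\top(u-u^\circ)\le\ell(g,u)-2b
\]
almost everywhere. Along the solution, $g$ is bounded and uniformly continuous. Lemma~\ref{lem:gain} therefore applies with $\mu=3/2$ and a small $\tau$. Continuation and the Lipschitz property follow as in Step~4 above.
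\end{proof}

\begin{remark}[Scope]
Neither theorem uses skew-symmetry of $\dot M-2C$ or definiteness of $M$. Maximality, however, refers to all plants consistent with the prior. Additional knowledge, such as skew-symmetry or a rate bound on $p$, may permit a larger set. Example~\ref{ex:time} gives a case in which it does not shorten the deadline.

We make no claim of efficiency. The constants in \eqref{eq:const} are conservative, the recursion \eqref{eq:rec} acts on sets in $\R^{2n}$, and $\gamma$ visits $2^n$ vertices. The torque rate is bounded but may be large.
\end{remark}

\section{Results and Discussion}\label{sec:results}

All examples in this section are analytical, and the reference is a constant $x_r=(q^*,0)$.

\subsection{Feasibility Verification}

\begin{example}[An exact deadline]\label{ex:time}
Take the prior \eqref{eq:prior} with $\ol C=\ol F=\ol G=0$, and let $\U=[-\ol u,\ol u]^n$ with $\ol d<\ol u$. Let $x_0=(q^*+e,0)$ with $e\neq0$. The set $\{pe:p\in P\}$ is the ball with centre $(\ol M+\ul M)e/2$ and radius $(\ol M-\ul M)\norm e/2$. Put
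\[
m(e)=\max_{p\in P}\norm{pe}_\infty=\frac{\ol M+\ul M}2\norm e_\infty+\frac{\ol M-\ul M}2\norm e,
\qquad T^*=2\sqrt{\frac{m(e)}{\ol u-\ol d}}.
\]

Let $T>T^*$. Consider the motion with acceleration $-4e/T^2$ on $[0,T/2)$ and $4e/T^2$ on $[T/2,T)$, followed by rest. Suppose that it lies in $\operatorname{int}\X$. The informed input $u=p\ddot q_d+\ol dw$ produces it, and satisfies $\norm u_\infty\le4m(e)/T^2+\ol d<\ol u$. Hence $x_0\in\V$ for every $\epsilon>0$, and Theorem~\ref{thm:main} applies.

Now let $T<T^*$. Fix a constant $M\in P$ and an index $i$ with $|(Me)_i|=m(e)$. Then $y=(M(q-q^*))_i$ satisfies $\ddot y=u_i-d_i$. Against any informed strategy with values in $\U$, define a disturbance recursively by $d_i(t)=(\ol d/\ol u)\,u_i(t-h)$ for $t\ge h$, where $h>0$ is small. All its other values are zero. Since
\[
y(T)-\frac T2\dot y(T)=y(0)+\int_0^T\Bigl(\frac T2-t\Bigr)(u_i-d_i)\,dt,
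\]
we obtain
\[
\Bigl|y(T)-\frac T2\dot y(T)\Bigr|\ge m(e)-(\ol u-\ol d)\frac{T^2}4-\frac32\,\ol d\,Th.
\]
For small $h$, the right side is positive and independent of the strategy. Thus every strategy fails for sufficiently small $\epsilon$, even when it knows the constant inertia $M$.
\end{example}

\subsection{Comparison With Related Studies}\label{sec:compare}

Let $\nu>0$ bound $\norm v$ on $\X$, and let $u_i^-<0<u_i^+$. The viable set and the disturbance bound in \cite[Theorem~1]{KJK} together require
\begin{equation}\label{eq:KJK}
\ol M\Bigl(\frac{k_3}{T^2}\norm{q_0-q^*}+\frac{k_4}T\norm{v_0}\Bigr)+\rho(\nu)+\sigma\ol M\nu\le u^*.
\end{equation}
Here $\sigma>0$, $k_3=10/\sqrt3$ and $k_4\approx3.94$. The expression in parentheses bounds the acceleration of the quintic TBG curve $x_d$ used there.

We read \eqref{eq:KJK} with two amendments. First, we take $u^*=\min_i\min\{-u_i^-,u_i^+\}$. The value $\min\{\norm{u^-},\norm{u^+}\}$ used in \cite{KJK} is too large. For $\U=[-1,1]^2$ it equals $\sqrt2$, and so admits the constant disturbance $(1.2,0)$ when the other bounds are small. With constant diagonal $M$ and $C=G=F=0$, this disturbance makes $v_1$ unbounded under every admissible input. Second, we require the TBG curve to lie in $\operatorname{int}\X$, which \eqref{eq:KJK} alone does not ensure.

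Every state in the amended set belongs to $\V$ for the prior \eqref{eq:prior}. Indeed, the informed input $u=p\ddot q_d+\rho(\norm{\dot q_d})w$ produces $x_d$, and $\norm u\le u^*-\sigma\ol M\nu$. Theorem~\ref{thm:free} also covers this set. It suffices to take $2\varpi$ smaller than $\epsilon$, than $\sigma\nu$, and than the distance from the curve to $\partial\X$. Then \eqref{eq:KJK} gives $\norm{u^\circ}\le u^*$, so \eqref{eq:tube} holds.

The inclusion is strict in Example~\ref{ex:time}, since $k_3>4$ and $m(e)\le\ol M\norm e$. The next example shows that a better TBG curve cannot close the gap in general.

\begin{example}[Planned curves lose an unbounded factor]
Let $n=2$, $0<s<1/8$, $q^*=0$ and $C=G=F=0$. Let the inertia be known, and take
\[
M^{-1}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \U=[-1,1]^2,\qquad \norm d\le1-s,
\]
\[
\X=\{|q_1|\le2,\ |q_2|\le4+1/s,\ \norm v_\infty\le2\}.
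\]
A curve that can be followed exactly under every disturbance satisfies $\norm{M\ddot q_d}_\infty\le s$, and hence $|\ddot q_{d,1}|\le2s$. If it starts at $q=0$ and remains in $\X$, then $|v_1(0)|\le\sqrt{8s}$, whatever the deadline.

Nevertheless, the state $q=0$, $v=(1,3/2)$ is strictly viable for all large $T$ and every $\epsilon>0$. Its momentum is $\pi=Mv=(1/2,1/2)$. Apply $u=-(1-s/2)(1,1)$ until $v_1=\pi_1+\pi_2$ vanishes. Both $\pi_i$ decrease, and $\dot v_1\le-2+\sqrt2<-1/2$. This phase therefore lasts at most two time units, during which
\[
|\pi_i|\le1/2,\qquad \norm v_\infty\le3/2,\qquad 0\le q_1\le1,\qquad |q_2|\le3 .
\]
At its end, $|v_2|=|\pi_2|\le1/2$. Next apply $u=d+M\alpha$ with $\alpha=(0,\pm s/2)$, the sign opposing $v_2$. Then $\norm u_\infty\le1-s/2$, and the system stops within time $1/s$ and distance $1/(4s)$. A slow straight motion, again cancelling $d$, returns it to the origin in a time bounded in terms of $s$. All margins are uniform in $d$.

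Theorem~\ref{thm:main} thus handles $v_1(0)=1$. This exceeds the limit for exactly followable curves by the factor $(8s)^{-1/2}$, which is unbounded as $s\to0$.
\end{example}

The last example separates Theorem~\ref{thm:main} from designs that seek one input suitable for all models. It also separates it from the step-by-step procedures of \cite{KS,Kry,Serkov} run at any fixed step size.

\begin{example}[Held inputs fail from every state]\label{ex:hold}
In Example~\ref{ex:time}, take $n=2$, $\ol u=1$, $\ol d=1/2$, $\ul M=1/18$ and $\ol M=18$. If $x_r\in\operatorname{int}\X$, then $\V$ contains all rest states near $x_r$. The set $P$ contains the matrices $M_\pm$ given by
\[
M_\pm^{-1}=\begin{pmatrix}1&\pm4\\ \pm4&17\end{pmatrix}.
\]
Given $u\in\U$, choose the sign so that $\pm u_2\ge0$, and let $d=(0,\mp1/2)$. Then
\[
\dot v_1=u_1+4|u_2|+2\ge1 .
\]

Consider any deterministic controller that selects its input from the state history at the points of a fixed, locally finite partition of $[0,\infty)$, and holds it in between. On each interval, use the above disturbance, and move $p$ linearly to the above matrix during a short initial fraction of the interval. Accelerations are bounded, so the fraction can be chosen to make $v_1$ grow by at least half the length of the interval. The state then leaves $\X$ in finite time. Freezing $p$ afterwards makes it Lipschitz, so this is a scenario. Such a controller therefore fails from every initial state, however fine the partition.
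\end{example}

\section{Conclusion}\label{sec:conclusion}

For fully actuated EL systems with a compact prior, we characterized the initial states from which SIT constraints can be met with a uniform positive margin. An adaptive barrier policy with bounded gain and Lipschitz torque succeeds from all of them, without estimating the inertia or the disturbance. The policy needs exact, continuous state measurements. Example~\ref{ex:hold} shows that a sampled implementation requires additional prior information, such as a rate bound on the inertia. The largest viable set under such a bound, or under a prescribed torque rate, is not determined here.

\appendix
\section{Proofs of the Lemmas and of Theorem~\ref{thm:feas}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $\xi=x_j-y_j$, so that $\norm\xi\le2r$ and $\norm{\chi_j}\le r$. Let $(p^*,w^*)$ attain the maximum in \eqref{eq:H}. Since $y_j\in\Pre(R_{j+1})$, there are $\bar u\in\U\ominus\delta$ and $y'\in R_{j+1}$ that satisfy \eqref{eq:pre} for $(y_j,p^*,w^*)$. Write $a^*=a(y_j,p^*,w^*,\bar u)$ and
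\[
u'=\bar u+\sM(q_j,p^*)\bigl[a^*-a(x_j,p^*,w^*,\bar u)-2\chi_j\bigr].
\]
By \eqref{eq:L}, $\norm{u'-\bar u}\le L(2Lr+2r)\le4L^2r=\delta/2$, so $u'\in\U'$. Since $a(x_j,p^*,w^*,u')=a^*-2\chi_j$,
\begin{equation}\label{eq:Hbound}
H_j\le\chi_j^\top(a^*-2\chi_j).
\end{equation}

Define
\[
\zeta=(x_{j+1}-x_j)-(y'-y_j),\qquad \zeta^\circ=\bigl(\Delta\xi_v,\ v_{j+1}-v_j-\Delta a^*\bigr).
\]
We have $\norm{q_{j+1}-q_j-\Delta v_j}\le L\Delta^2/2$ and $3L\Delta\le1$. Together with \eqref{eq:pre}, these give
\[
\norm\zeta\le2L\Delta+3L^2\Delta^2\le3L\Delta,\qquad \norm{\zeta-\zeta^\circ}\le4L^2\Delta^2 .
\]
By \eqref{eq:id} and \eqref{eq:Hbound},
\[
\langle\xi,\zeta^\circ\rangle_N
=-\Delta D_j^2+\chi_j^\top(v_{j+1}-v_j)-\Delta\chi_j^\top(a^*-2\chi_j)
\le-\Delta D_j^2+\chi_j^\top(v_{j+1}-v_j)-\Delta H_j .
\]
Finally, $x_{j+1}-y'=\xi+\zeta$, so \eqref{eq:equiv} and the Cauchy--Schwarz inequality yield
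\[
D_{j+1}^2\le N(\xi+\zeta)^2\le D_j^2+2\langle\xi,\zeta^\circ\rangle_N+16rL^2\Delta^2+36L^2\Delta^2 .
\]
As $r\le1/8$, the last two terms sum to at most $40L^2\Delta^2=r^2\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Put $\theta=k+z$ and $k_1=\max\{4,2\lambda/\mu,1/(\lambda\tau)\}$. For each $i$ with $i\tau<\omega$, the linear function $u\mapsto g(i\tau)^\top u$ attains its minimum over $\U'$ at a vertex $\gamma(\theta_i)$. Choose $\eta>0$ such that
\[
\sup_t\norm{g(t)}\cdot\norm{\gamma(\vartheta)-\gamma(\vartheta')}\le\mu/4\qquad\text{whenever }|\vartheta-\vartheta'|\le\eta .
\]

Suppose that $t\in[i\tau,(i+1)\tau)$, that $k(t)\ge k_1$, and that $\theta(t)$ is within $\eta$ of $\theta_i+\mathbb Z$. Then $b(t)\ge3/4$, so $u=\gamma(\theta)$. For every $u'\in\U'$,
\[
g(t)^\top(u-u')=g(t)^\top\bigl(u-\gamma(\theta_i)\bigr)+\bigl(g(t)-g(i\tau)\bigr)^\top\bigl(\gamma(\theta_i)-u'\bigr)+g(i\tau)^\top\bigl(\gamma(\theta_i)-u'\bigr).
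\]
The three terms are at most $\mu/4$, $\mu/4$ and $0$, respectively. By (a), for almost every such $t$,
\begin{equation}\label{eq:block}
\dot\theta=k^2\dot b+\lambda k\le-\tfrac12\mu k^2+\lambda k\le0 .
\end{equation}

Let $[s,t]\subset[i\tau,(i+1)\tau]\cap[0,\omega)$ be an interval on which $k\ge k_1$. Let $\theta^*$ be the least element of $\theta_i+\mathbb Z$ with $\theta^*\ge\theta(s)$. If $\theta$ exceeded $\theta^*$ on $[s,t]$, it would rise from $\theta^*$ to a larger value on a subinterval where it stays in $[\theta^*,\theta^*+\eta]$. This contradicts \eqref{eq:block}. Hence $\theta(t)\le\theta^*\le\theta(s)+1$.

Now suppose that $k(t)>k_1$ at some $t$. Since $k(0)\le4$, there is a last time $s<t$ with $k(s)=k_1$. The multiples of $\tau$ cut $[s,t]$ into at most $(t-s)/\tau+2$ pieces, and $\theta$ gains at most one on each. Therefore
\[
k(t)-k_1=\theta(t)-\theta(s)-\lambda\int_s^tk\le\frac{t-s}\tau+2-\lambda k_1(t-s)\le2 ,
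\]
which is the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:feas}}\label{app:feas}

\emph{The largest certificate.} The operator $\Pre$ is monotone. If $S$ is compact, then so is $\Pre(S)$, being an intersection over $(p,w)$ of projections of compact sets. Thus the sets $R_j^m$ are compact and decrease with $m$.

Let $y\in R_j^*(\delta)$ and fix $(p,w)$. For every $m$, there are $u_m\in\U\ominus\delta$ and $y'_m\in R_{j+1}^m$ satisfying \eqref{eq:pre}. A subsequence converges to a pair in $(\U\ominus\delta)\times R_{j+1}^*(\delta)$ that also satisfies \eqref{eq:pre}. Hence $(R_j^*(\delta))_j$ is a certificate. By induction on $m$, every sequence of sets satisfying \eqref{eq:cert}, compact or not, is contained termwise in $(R_j^m)_j$. It is therefore contained in $(R_j^*(\delta))_j$.

\emph{The inclusion $\V_\delta\subset R_0^*(\delta)$.} Let $x_0\in\V_\delta$, and fix a strategy as in Definition~\ref{def:V}. Let $Y_j$ be the set of states that it reaches at time $t_j$ over all scenarios. Since $Y_0=\{x_0\}$, it suffices to verify \eqref{eq:cert} for $(Y_j)$.

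Let $y=x(t_j)\in Y_j$. For $t\in[t_j,t_{j+1}]$, we have $\norm{x(t)-y}\le L\Delta\le\delta/2$ and $\B_\delta(x(t))\subset\X(t)$. Hence $y\in\X_j$.

Given $(\hat p,\hat w)\in P\times W$, alter the scenario leading to $y$ after time $t_j$ as follows. Set $w=\hat w$, move $p$ linearly to $\hat p$ during $[t_j,t_j+\Delta^2]$, and then hold it. Convexity of $P$ makes this a scenario. The strategy's input is unchanged up to $t_j$, so the new trajectory also passes through $y$. Let $x$ and $u$ now denote this trajectory and its input, and let $\bar u\in\U\ominus\delta$ be the mean of $u$ over $[t_j,t_{j+1}]$. As $f$ is affine in the input,
\[
x(t_{j+1})-y-\Delta f(y,\hat p,\hat w,\bar u)
=\int_{t_j}^{t_{j+1}}\bigl[f(x(t),p(t),\hat w,u(t))-f(y,\hat p,\hat w,u(t))\bigr]dt .
\]
The integrand has norm at most $2L$ on $[t_j,t_j+\Delta^2]$, and at most $L^2\Delta$ afterwards. The integral thus has norm at most $3L^2\Delta^2$. Since $x(t_{j+1})\in Y_{j+1}$, we conclude that $y\in\Pre(Y_{j+1})$.

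\emph{The inclusion $R_0^*(\delta)\subset\V_{\delta/8}$.} For $x_0\in R_0^*(\delta)$, apply \eqref{eq:H}--\eqref{eq:law} with the largest certificate. In any scenario, the closed loop is locally Lipschitz in $(x,z)$ on each interval $[t_j,t_{j+1}]$. Its solution is therefore unique, and is determined on $[0,t]$ by the scenario on $[0,t]$. The policy thus induces an informed strategy, which has margin $\delta/8$ by Theorem~\ref{thm:main}(i). \qed

\end{document}
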